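# Local Average Treatment Effects with a Weak Ordered Instrument

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Many instruments come with an order. A lower draft lottery number, a lower price, or a shorter distance makes participation more likely, although the researcher seldom knows where along the scale the response occurs. Imbens and Angrist (1994) showed that in this case any monotone function $g$ of the instrument that is correlated with treatment gives an instrumental variables (IV) estimand that is a convex combination of local average treatment effects (LATEs). They did not ask how strong the instrument must be for such a combination to be estimable. Later work answers that question for unordered instruments. With $K$ instruments and concentration parameter $\mu^2$, jackknife IV is consistent when $\mu^2/\sqrt K$ diverges (Chao et al. (2012); for heterogeneous effects see Evdokimov and Kolesár (2018) and Yap (2025)). No estimator is consistent when this ratio is bounded (Mikusheva and Sun (2022)).

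Sign and order restrictions have been used in IV models to remove bias (Andrews and Armstrong (2017)) and to reduce ill-posedness (Chetverikov and Wilhelm (2017)). The results closest to ours concern tests for a monotone trend in normal means. Abelson and Tukey (1963) found the best fixed contrast. Wei, Wainwright, and Guntuboyina (2019) showed that the squared signal needed for detection is of order $\sqrt{\log K}$, which anticipates the order of the threshold below.

This paper determines what the order is worth for estimating treatment effects. We assume that outcomes lie in $[0,1]$ and that monotonicity holds in a known order. Neither the shape of the first stage nor the heterogeneity of effects is otherwise restricted. We show that the role of $K$ is taken by an explicit number $A$, which is about $\frac12\log K$ when the values of the instrument are equally frequent. Up to universal constants, the smallest worst-case mean squared distance from an estimator to the convex combinations of LATEs is $\min\{1,\ 1/\mu^2+A/\mu^4\}$. This holds at every sample size, provided $\mu^2$ is at most a fixed fraction of its largest possible value. Consistency therefore requires exactly that $\mu^2/\sqrt A$ diverge.

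We then consider equally sized groups of at least $(\log K)^5$ individuals and the range $\sqrt{\log K}\ll\mu^2\ll\log K$, where no IV estimator with a prespecified $g$ is uniformly consistent. There we find the minimax risk exactly:

$$(1+o(1))\,\frac{\log K}{2\kappa\mu^4},\qquad \kappa=\min_{x>0}\frac{e^x-1}{x^2}=1.544\ldots$$

In the same range the two-stage least squares estimand is strictly harder to estimate. Its minimax risk is of order $(\log K/\mu^4)^{2/3}$.

## 2. An Effective Number of Instruments

We use the potential outcomes framework of Imbens and Angrist (1994). We condition throughout on the instruments $Z_1\le\dots\le Z_N$, whose distinct values are $z_0<\dots<z_K$, with $K\ge1$. We observe $D_i=D_i(Z_i)$ and $Y_i=Y_i(D_i)$.

**CONDITION 1:** *Given the instruments, the vectors $(Y_i(0),Y_i(1),D_i(z_0),\dots,D_i(z_K))$ are independent and identically distributed. Treatment is binary, outcomes lie in $[0,1]$, and $P(z)=E[D_i(z)]$ is not constant.*

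**CONDITION 2 (Monotonicity in a Known Order):** *$D_i(z_0)\le\dots\le D_i(z_K)$ for all $i$.*

Let $\alpha_k$ be the average of $Y_i(1)-Y_i(0)$ among those with $D_i(z_k)>D_i(z_{k-1})$. Let $\alpha^-$ and $\alpha^+$ be the smallest and largest $\alpha_k$ over the $k$ for which this group has positive probability. The convex combinations of LATEs form the interval $[\alpha^-,\alpha^+]$.

It is convenient to rescale, so we put $y_i=2Y_i-1$ and $d_i=2D_i-1$. Let $\Pi$ be the matrix that subtracts sample means, and define

$$\theta=\Pi E[d],\qquad \rho=\Pi E[y],\qquad s=\theta'\theta .$$

We call $s$ the *concentration*. It is $4N$ times the sample variance of $P(Z_i)$, that is, the usual concentration parameter with the first-stage error variance set to its upper bound. The letters $c$ and $C$ denote positive constants, universal unless stated otherwise.

Each $k=1,\dots,K$ splits the sample in two. Let $F_k$ be the fraction with $Z_i<z_k$, and put

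$$t_k=\log\frac{F_k}{1-F_k},\qquad \phi_k(i)=\frac{1\{Z_i\ge z_k\}-(1-F_k)}{\sqrt{NF_k(1-F_k)}} .$$

Direct calculation gives $R_{kl}\equiv\phi_k'\phi_l=e^{-|t_k-t_l|/2}$. Conditions 1 and 2 imply

$$\theta=\sum_k c_k\phi_k,\qquad \rho=\sum_k\alpha_kc_k\phi_k,\tag{1}$$

where $c_k=2(P(z_k)-P(z_{k-1}))\sqrt{NF_k(1-F_k)}\ge0$. In particular $\|\rho\|\le\|\theta\|$. We write $m_k=\phi_k'\theta$, so that $s=\sum_kc_km_k$.

Let $h_k=\tanh((t_k-t_{k-1})/4)$ for $2\le k\le K$, and let $h_1=h_{K+1}=1$. Define

$$v_k=\frac{h_k+h_{k+1}}2,\qquad A=\sum_kv_k,\qquad H=\sum_kv_k\phi_k\phi_k' .$$

The vector $\sum_kv_k\phi_k$ is the Abelson–Tukey contrast, and the same weights appear in Leinster and Willerton (2013). In every design $1\le A\le\min\{K,\,1+\frac12\log N\}$. With equally frequent values, $t_K-t_1=2\log K$ and $\sum(t_k-t_{k-1})^3$ is bounded, so $A=\frac12\log K+O(1)$.

**LEMMA 1:** *(i) $\sum_lv_lR_{kl}=1$ for every $k$, the eigenvalues of $H$ lie in $[0,1]$, and $\operatorname{tr}H=A$. (ii) If $\theta=\sum c_k\phi_k$ with all $c_k\ge0$, and $\Psi$ is increasing and convex, then*

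$$\sum_lv_lm_l\Psi(m_l)\ \ge\ \sum_kc_k\int_0^1\Psi(rm_k)\,dr .$$

*In particular $\theta'H\theta\ge\theta'\theta/2$.*

**PROOF:** Fix $k$, put $r_l=R_{kl}$, and let $r_0=r_{K+1}=0$. The sequence $r_l$ rises from zero to one and then falls to zero, and $h_l=|r_l-r_{l-1}|/(r_l+r_{l-1})$. For any function $f$, therefore,

$$\sum_lv_lR_{kl}f(R_{kl})=\frac12\sum_{l=1}^{K+1}|r_l-r_{l-1}|\,\frac{r_lf(r_l)+r_{l-1}f(r_{l-1})}{r_l+r_{l-1}} .\tag{2}$$

Taking $f=1$ gives the first claim. Since $u_ku_l\le(u_k^2+u_l^2)/2$, it follows that

$$\Big\|\sum_kv_ku_k\phi_k\Big\|^2\le\sum_kv_ku_k^2\quad\text{for all }u,\tag{3}$$

which bounds the eigenvalues of $H$. The trace is $A$ because each $\phi_k$ has unit length.

If $f$ is increasing, the last fraction in (2) is at least $(f(r_l)+f(r_{l-1}))/2$. If $f$ is also convex, (2) is then at least $\int_0^1f$. The triangle inequality gives $R_{jl}\ge R_{jk}R_{kl}$, and hence $m_l\ge R_{kl}m_k$. Thus

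$$\sum_lv_lm_l\Psi(m_l)=\sum_kc_k\sum_lv_lR_{kl}\Psi(m_l)\ge\sum_kc_k\sum_lv_lR_{kl}\Psi(R_{kl}m_k),$$

and (ii) follows. The last claim is the case $\Psi(m)=m$. *Q.E.D.*

The matrix $H$ uses only $A$ degrees of freedom, yet it retains at least half of every monotone first stage. We jackknife it, as Angrist, Imbens, and Krueger (1999) do for a projection and Hansen and Kozbur (2014) do for a ridge matrix. Let $\Lambda$ be the diagonal part of $H$, and let $M=\Pi(H-\Lambda)\Pi$. Define $\hat\alpha_H$ as a minimizer of $|(y-bd)'Md|$ over $b\in[-1,1]$. This is the ratio $y'Md/d'Md$ truncated to $[-1,1]$, and it has no tuning parameter.

**THEOREM 1:** *Under Conditions 1 and 2, $\alpha_H=\rho'H\theta/\theta'H\theta$ is a convex combination of the $\alpha_k$, and*

$$\big(E[(\hat\alpha_H-\alpha_H)^4]\big)^{1/2}\le C\Big(\frac1s+\frac A{s^2}\Big).$$

**PROOF:** By (1), the weight on $\alpha_k$ is $c_k\phi_k'H\theta/\theta'H\theta$. These weights sum to one, and they are nonnegative because every $R_{kl}$ is positive.

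The matrix $M$ has operator norm at most one, and $\sum_{i,j}M_{ij}^2\le A$. Its diagonal entries are $2H_{ii}/N-A/N^2$, so $\sum_i|M_{ii}|\le3$. If $Z_i=z_l$ and $k\le l$, then $\phi_k(i)^2=e^{t_k}/N\le R_{kl}/(N(1-F_l))$. A symmetric bound holds for $k>l$. Lemma 1(i) then gives $H_{ii}\le1/i+1/(N+1-i)$, so $\sum_iH_{ii}^2<7$.

Write $\tilde y=y-E[y]$ and $\tilde d=d-E[d]$. Then

$$y'Md-\rho'H\theta=-\rho'\Lambda\theta+\rho'M\tilde d+\tilde y'M\theta+\sum_iM_{ii}\tilde y_i\tilde d_i+\sum_{i\ne j}M_{ij}\tilde y_i\tilde d_j .$$

The first term is at most $2\sqrt{7s}$ in absolute value, and the fourth is at most 12. For the others we use Burkholder's inequality, $\|\sum X_i\|_4^2\le C\sum\|X_i\|_4^2$ for martingale differences. It bounds the $L^4$ norms of the two linear terms by $C\sqrt s$. Applied twice to each of the sums over $i<j$ and $i>j$, it bounds the $L^4$ norm of the last term by $C\sqrt A$. The same bounds hold for $d'Md-\theta'H\theta$.

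By the definition of $\hat\alpha_H$,

$$\theta'H\theta\,|\hat\alpha_H-\alpha_H|\le2|y'Md-\rho'H\theta|+2|d'Md-\theta'H\theta| .$$

Since $\theta'H\theta\ge s/2$, the result follows. *Q.E.D.*

## 3. Limits of Instrumental Variables Estimation

We first consider the estimator of Imbens and Angrist's Theorem 3, in which $g$ is chosen in advance. The following is the IV form of Abelson and Tukey's bound.

**PROPOSITION 1:** *Let $A'$ be the sum of $v_k$ over the splits with at least $4\mu^2$ observations on each side, and suppose $A'>0$. For every nonconstant $g$ there is a population satisfying Conditions 1 and 2, with $s=\mu^2$ and no treatment effect, in which the IV estimator based on $g$ is at least $\frac14(1+\mu^2/A')^{-1/2}$ in absolute value with probability at least $1/8$.*

**PROOF:** Center $g$ and scale it to unit length. Since $\sum v_k(g'\phi_k)^2=g'Hg\le1$, one of these splits has $(g'\phi_k)^2\le1/A'$. Take $E[d]=\mu\phi_k$, and let $Y(0)=Y(1)$ be an independent fair coin. By the Paley–Zygmund inequality, $|g'y|\ge1/2$ with probability at least $3/16$. By Markov's inequality, $(g'd)^2\le4(1+\mu^2/A')$ with probability at least $3/4$. The two events are independent. *Q.E.D.*

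When the groups are large enough that $A'=A$, a prespecified $g$ thus needs $\mu^2\gg A$, whereas $\hat\alpha_H$ needs only $\mu^2\gg\sqrt A$. To ask whether anything does better, define

$$\mathcal R(\mu)=\inf_{\hat\alpha}\ \sup\ E\big[\operatorname{dist}(\hat\alpha,[\alpha^-,\alpha^+])^2\big].$$

The infimum is over all estimators. The supremum is over all populations that satisfy Conditions 1 and 2 and have $s\ge\mu^2$. This criterion lets the estimator aim at whichever convex combination of LATEs is easiest to reach.

**THEOREM 2:** *For every design and every $0<\mu^2\le\frac N4\max_kF_k(1-F_k)$,*

$$c\min\Big\{1,\frac1{\mu^2}+\frac A{\mu^4}\Big\}\le\mathcal R(\mu)\le C\min\Big\{1,\frac1{\mu^2}+\frac A{\mu^4}\Big\}.$$

*The lower bound holds even if outcomes are binary and all LATEs are equal.*

**PROOF:** See Appendix.

The term $1/\mu^2$ would be present even if the first stage were known. The term $A/\mu^4$ is the cost of not knowing its shape. The next condition describes a range in which this cost dominates but consistent estimation is still possible.

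**CONDITION 3:** *Each value of the instrument is taken by $n\ge(\log K)^5$ individuals. Moreover $K\to\infty$, $\mu^2/\sqrt{\log K}\to\infty$, and $\mu^2/\log K\to0$.*

Our main result gives the risk in this range exactly.

**THEOREM 3:** *Under Condition 3, with $\kappa=\min_{x>0}(e^x-1)/x^2$,*

$$\mathcal R(\mu)=(1+o(1))\frac{A}{\kappa\mu^4}=(1+o(1))\frac{\log K}{2\kappa\mu^4}.$$

*The same formula holds if the supremum is restricted to binary outcomes and equal LATEs.*

**PROOF:** See Appendix.

For comparison, with $K$ unordered instruments and uncorrelated errors of unit variance, the many-instrument term in the variance of limited information maximum likelihood is $K/\mu^4$ (Bekker (1994)). On that scale an ordered instrument counts as $0.324\log K$ unordered ones.

Let $a^2=1.593\ldots$ be the minimizer in the definition of $\kappa$. The hardest first stage is a staircase whose steps are scattered sparsely on the log-odds scale $t_k$, each contributing $a^2$ to the concentration. The optimal instrument is, approximately, $\sum_kv_ke^{ax_k}\phi_k$, where $x_k$ is a standardized first-stage statistic for split $k$. Its coefficients are positive, so it is monotone in every sample, as Imbens and Angrist require of $g$. This allows $x_k$ to be orthogonalized against the structural residual, as in Kleibergen (2002) and Moreira (2003), without creating negative weights. Sparse priors and exponential statistics are standard tools in signal detection (Ingster and Suslina (2003)). Lemma 1(ii) is what makes the two bounds meet here.

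Imbens and Angrist also single out the choice $g=P$, which gives the two-stage least squares estimand $\alpha_P=\rho'\theta/\theta'\theta$. Insisting on these particular weights slows the rate of convergence.

**THEOREM 4:** *Under Condition 3, for all large $K$,*

$$c\Big(\frac A{\mu^4}\Big)^{2/3}\le\inf_{\hat\alpha}\sup E[(\hat\alpha-\alpha_P)^2]\le C\Big(\frac A{\mu^4}\Big)^{2/3},$$

*where the supremum is over the same populations as in $\mathcal R(\mu)$.*

**PROOF:** See Appendix.

The reason is that the weight $\alpha_P$ gives to a step in the first stage depends on whether the step is abrupt or slightly spread out. The data say little about this.

## 4. Examples

**EXAMPLE 1 (Draft Lottery):** In the design of Angrist (1990), lottery numbers order men by their priority for conscription. With 365 equally frequent numbers, a saturated first stage has $K=364$, while $A$ is about 3.9. By Lemma 1, these 3.9 degrees of freedom retain at least half of the concentration, wherever the induction cutoffs lie and however volunteering responds to the lottery number. Theorem 1 applies for any bounded outcome, such as employment. Theorem 3 is asymptotic in $\log K$, and we do not claim that it is numerically accurate at this size.

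**EXAMPLE 2 (A Continuous Price):** Suppose that every individual is offered a different randomly drawn subsidy. Then $K=N-1$ and $A=\frac12\log N+O(1)$. By Theorem 2, uniformly consistent estimation of a convex combination of LATEs is possible if and only if $\mu^2/\sqrt{\log N}$ diverges. No smoothness of demand or of treatment effects is needed. If $\mu^2=O(\log N)$, then $A'=A-O(\log\log N)$, and by Proposition 1 every prespecified $g$ fails in some population.

**EXAMPLE 3 (Administrative Screening):** Suppose that applicants are assigned at random to officials who apply different cutoffs to a common score. If the ranking of the cutoffs is known, Condition 2 holds and Theorems 1 and 2 apply, even though the admission rates are unknown. If the ranking is unknown, monotonicity still holds in the sense of Imbens and Angrist, but our Condition 2 does not. The gain from $K$ to $A$ comes from knowing the order.

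## Appendix

We restrict estimators to $[-1,1]$ without loss of generality, so that every loss is at most 4. We write $\omega=A/\mu^4$. The lower bounds rest on three preliminary observations.

First, let $\vartheta$ be a nondecreasing function of $z$ with $|\vartheta|\le1/2$. Let $\Gamma$ have Lipschitz constant at most one, with $\Gamma(0)=0$. There is a monotone population with binary outcomes in which

$$\Pr(y,d\mid z)=\tfrac14\,[1+\vartheta(z)d+\Gamma(\vartheta(z))y],\qquad y,d\in\{-1,1\}.\tag{4}$$

To construct it, draw $u$ uniformly on $[-1,1]$ and set $D(z)=1\{u\le\vartheta(z)\}$. For $|u|\le1/2$, give $2Y(1)-1$ and $2Y(0)-1$ the conditional means $\Gamma'(u)$ and $-\Gamma'(u)$. Give both the mean $2\Gamma(-1/2)$ for $u<-1/2$, and $2\Gamma(1/2)$ for $u>1/2$. Then $\theta=\Pi\vartheta$. If $\Gamma(x)=\alpha x$, every LATE equals $\alpha$.

Second, we use the van Trees inequality (Gill and Levit (1995)). If a smooth model has Fisher information at most $\mathcal I$ for $\alpha\in[-\delta,\delta]$, there is a prior on this interval under which every estimator has mean squared error at least $(\mathcal I+\pi^2/\delta^2)^{-1}$.

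Third, a *step* of rank $\nu$ and size $a$ is a vector equal to $a/\sqrt\nu$ on the $\nu$ highest individuals, or to $-a/\sqrt\nu$ on the $\nu$ lowest, and zero elsewhere. Its boundary must be a split. In describing a step we count individuals $i$ from the relevant end. A centered step is a positive multiple of some $\phi_k$ and has squared length $a^2(1-\nu/N)$. The concentration of a sum of steps is therefore at least the sum of these squared lengths. The next lemma deals with the overlap between steps.

**LEMMA 2:** *Let $\vartheta=\sum_{j=1}^JB_j\zeta_j$. Here the $B_j$ are Bernoulli$(q)$, each $\zeta_j$ is a random nondecreasing function of $Z_i$ of a fixed sign, and all are independent. Suppose that nonrandom weights satisfy $\sum_jw_j(i)\le1$ and $|\zeta_j(i)|\le w_j(i)/2$. Let $G_j=\sum_i\zeta_j(i)\zeta_j^*(i)/w_j(i)$, where $\zeta_j^*$ is an independent copy of $\zeta_j$ and $0/0=0$. Then for $0<\delta\le1$,*

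$$\mathcal R(\mu)\ge\frac1{\mathcal I+\pi^2/\delta^2}-4\Pr(s<\mu^2),\qquad \mathcal I=\frac{q^2}{1-q}\sum_jE\big[(G_j+\delta^2G_j^2)e^{(1+\delta^2)G_j}\big].$$

**PROOF:** Use (4) with $\Gamma(x)=\alpha x$. Generate the data by independently giving individual $i$ the label $j$ with probability $w_j(i)$, and no label with the remaining probability. An individual with label $j$ is drawn from (4) with $\vartheta$ replaced by $B_j\zeta_j(i)/w_j(i)$. An unlabeled individual is drawn with $\vartheta$ replaced by zero. By linearity this reproduces (4).

Reveal the labels, which can only help the estimator. Given the labels, the groups are independent. Relative to fair signs, group $j$ has density $1-q+qE_{\zeta_j}[\ell_j(\zeta_j,\alpha)]\ge1-q$, where

$$\ell_j(\zeta,\alpha)=\prod_{i\text{ labeled }j}\Big(1+\frac{\zeta(i)(d_i+\alpha y_i)}{w_j(i)}\Big).$$

Let $E_0$ average over the labels and fair signs. Then

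$$E_0[\ell_j(\zeta,\alpha)\ell_j(\zeta^*,\alpha^*)]=\prod_i\Big(1+(1+\alpha\alpha^*)\frac{\zeta(i)\zeta^*(i)}{w_j(i)}\Big).\tag{5}$$

The information in group $j$ is at most $q^2/(1-q)$ times the expected mixed derivative of (5) in $\alpha$ and $\alpha^*$, at $\alpha^*=\alpha$. Since $\zeta(i)\zeta^*(i)\ge0$, this derivative is at most $(G_j+\alpha^2G_j^2)e^{(1+\alpha^2)G_j}$. Apply the van Trees inequality and discard the event $s<\mu^2$. *Q.E.D.*

**PROOF OF THEOREM 2:** The upper bound follows from Theorem 1.

For the lower bound, first take $\vartheta=\mu\phi_k$, where $k$ maximizes $F_k(1-F_k)$. Then $|\vartheta|\le1/2$, and the information in (4) is at most $4\mu^2$ for $|\alpha|\le1/2$. Hence $\mathcal R(\mu)\ge(4\mu^2+4\pi^2)^{-1}$. This suffices if $\mu^2>A/1152$ or if $A\le1152^2$. Since $\mathcal R$ is nonincreasing in $\mu$, it remains to treat $\sqrt A\le\mu^2\le A/1152$.

By Lemma 1(i), the splits within distance 3 of any $t_k$ have total weight at most $e^{3/2}$. We can therefore find $J\ge A/9$ splits whose $t_k$ are at least 3 apart and lie on the same side of zero. Their ranks $\nu_j\le N/2$ differ by factors of at least four.

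Let $\zeta_j$ be the step of rank $\nu_j$ and size $1/4$, and let $w_j(i)=\frac12\sqrt{i/\nu_j}\,1\{i\le\nu_j\}$. The conditions of Lemma 2 hold, with $G_j\le1/4$ and $s\ge\sum B_j/32$. Take $q=64\mu^2/J\le1/2$ and $\delta=1$. Then $\mathcal I\le C\mu^4/A$, and Chernoff's bound gives $\Pr(s<\mu^2)\le e^{-8\mu^2}$. Since $\mu^2\ge1152$ in this range, $\mathcal R(\mu)\ge cA/\mu^4$. *Q.E.D.*

**PROOF OF THEOREM 3:** Let $a>0$ satisfy $(e^{a^2}-1)/a^4=\kappa$. Condition 3 implies $\omega\to0$ and $1/\mu^2=o(\omega)$.

*Lower bound.* Fix a large $L$ and put $N_j=ne^{j(L+\sqrt L)}$. At each end of the sample use all $j\ge0$ with $N_{j+1}\le N/L$. The total number of such blocks is $J=(1+o(1))\,4A/(L+\sqrt L)$.

Draw $u$ uniformly on $[0,L]$. Let $\zeta_j$ be the step of size $a$ whose rank $\nu$ is $N_{j+1}e^{-u}$ rounded down to a multiple of $n$. Then $\nu\ge N_j(e^{\sqrt L}-1)$. Set

$$w_j(i)=\frac{\sqrt{i/N_j}}{2L}\,1\{i\le N_j\}+\Big(1-\frac1L\Big)1\{N_j<i\le N_{j+1}\}.$$

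For large $L$ the conditions of Lemma 2 hold, and

$$G_j\le\frac{a^2}{\sqrt{\nu\nu^*}}\Big(\frac{\min(\nu,\nu^*)}{1-1/L}+4LN_j\Big)\le a_L^2e^{-|u-u^*|/2},$$

where $a_L\to a$ as $L\to\infty$. The density of $u-u^*$ is at most $1/L$. Substituting $r=e^{-|u-u^*|/2}$ gives

$$E[G_je^{G_j}]\le\frac4L\int_0^1a_L^2e^{a_L^2r}\,dr=\frac4L(e^{a_L^2}-1).$$

Take $q=(1+2/L)\mu^2/(a^2J)$, which tends to zero, and $\delta=\omega^{1/4}$. Since $s\ge a^2(1-1/L)\sum B_j$, the probability that $s<\mu^2$ is exponentially small in $\mu^2$, and hence $o(\omega)$. Moreover

$$\omega\Big(\mathcal I+\frac{\pi^2}{\delta^2}\Big)\le(1+2/L)^2(1+L^{-1/2})\frac{e^{a_L^2}-1}{a^4}+o(1).$$

Letting $L\to\infty$ gives $\liminf\mathcal R(\mu)/\omega\ge1/\kappa$.

*Upper bound.* Fix a small $\eta>0$. In the rest of this proof constants may depend on $\eta$, and all bounds are uniform over populations.

*Step 1: a weight function.* Let $\psi(x)=p\log(1+e^{ax-a^2/2}/p)$, and let $\Psi(m)=E[\psi(m+\xi)]$ with $\xi$ standard normal. The function $\psi$ is positive, increasing, and convex, and its first three derivatives are bounded. As $p\to\infty$, $\psi(x)$ increases to $e^{ax-a^2/2}$ and $\Psi(m)$ increases to $e^{am}$.

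We have $\int_0^1e^{arm}dr\ge a\kappa m$ by the definition of $\kappa$. We can therefore fix $p$ so large that

$$\int_0^1\Psi(rm)\,dr\ge(1-\eta)a\kappa m\qquad\text{for all }m\ge0.\tag{6}$$

Indeed, for large $m$ this already holds with $p=4$, because the left side is then asymptotic to $2am$. On bounded intervals it follows from Dini's theorem.

*Step 2: a pilot estimate.* Divide each group into three parts, with fractions $f_1=f_2=\lfloor\eta n\rfloor/n$ and $f_3=1-2f_1$. All three subsamples have the same $t_k$, $A$, and $\alpha_H$. From the first subsample compute the estimator $b$ of Theorem 1, the statistic $\hat s=d'Md/f_1$, and the covariance matrix $\hat\Omega$ of the empirical distribution of $(y_i,d_i)$. Let $\Omega$ be the covariance matrix of $(y_i,d_i)$ for a randomly chosen $i$, and put $\gamma=\omega^{1/5}$.

By Theorem 1, its proof, and Chebyshev's inequality, the event

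$$|b-\alpha_H|\le\gamma,\qquad s/4\le\hat s\le5s/4,\qquad\|\hat\Omega-\Omega\|\le n^{-1/2}\tag{7}$$

fails with probability $O(\omega^2/\gamma^4+1/K)=o(\omega)$.

If $\hat s>T\mu^2$, report $b$. On (7) this happens only if $s\ge4T\mu^2/5$. By Theorem 1, this case contributes at most $\eta\omega$ to the risk when $T$ is a large constant. From now on we condition on a first subsample that satisfies (7) and has $\hat s\le T\mu^2$, so that $\mu^2\le s\le4T\mu^2$.

The laws of $(y_i,d_i)$ in two groups differ in total variation by at most $P(z_K)-P(z_0)\le C\mu/\sqrt n$. Every individual's covariance matrix is therefore within $C\mu/\sqrt n$ of $\hat\Omega$.

*Step 3: the estimator.* In the third subsample add independent fair $\pm\sqrt\eta$ variables to $y_i$ and $d_i$. Put $\Sigma=(\hat\Omega+\eta I)/f_3$ and $e_i=y_i-bd_i$. Define $x_i=(d_i-\beta e_i)/\sigma_x$, choosing $\beta$ and $\sigma_x$ so that $x_i$ would have unit variance and be uncorrelated with $e_i$ if $(y_i,d_i)$ had covariance $\Sigma$. Let $\sigma_e^2$ be the corresponding variance of $e_i$. The quantities $\beta$, $\sigma_x^{\pm1}$, and $\sigma_e^{\pm1}$ are bounded, and

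$$\sigma_e^2\sigma_x^2=\det\Sigma\le(1+\eta)^2/(1-2\eta)^2 .$$

Let $x_k$ and $e_k$ be the sums of $\phi_k(i)x_i/f_3$ and $\phi_k(i)e_i/f_3$ over the third subsample. Let $\hat m_k$ be the sum of $\phi_k(i)d_i/f_2$ over the second. Define

$$\hat V=\sum_kv_k\psi(x_k)\hat m_k,\qquad\tilde\alpha=b+\hat V^{-1}\sum_kv_k\psi(x_k)e_k,$$

with $\tilde\alpha=b$ if $\hat V=0$. Report the point $\hat\alpha$ of $[b-\gamma,b+\gamma]\cap[-1,1]$ nearest to $\tilde\alpha$. For the analysis put

$$V=\sum_kv_k\psi(x_k)m_k,\qquad U=\sum_kv_k\psi(x_k)(e_k-E[e_k]).$$

*Step 4: heterogeneity.* If $\hat\alpha>\alpha^+$, then $\alpha^+-\alpha_H\le2\gamma$ and $\tilde\alpha\ge\hat\alpha$. The vector $\chi=\alpha^+\theta-\rho$ is a nonnegative combination of the $\phi_k$, and

$$(\tilde\alpha-\alpha^+)\hat V=U+(b-\alpha^+)(\hat V-V)-\sum_kv_k\psi(x_k)\phi_k'\chi .$$

The last sum is nonnegative. The argument at $\alpha^-$ is symmetric. Whenever $\hat V>0$, therefore,

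$$\operatorname{dist}(\hat\alpha,[\alpha^-,\alpha^+])\le\frac{|U|+3\gamma|\hat V-V|}{\hat V}.\tag{8}$$

The loss is zero unless $\alpha_H$ is within $2\gamma$ of an endpoint, say $\alpha^+$. We may assume that it is. Since $2\theta-\chi$ is also a nonnegative combination of the $\phi_k$, Lemma 1 gives

$$\|\chi\|^2\le2\chi'H\chi\le4\chi'H\theta=4(\alpha^+-\alpha_H)\theta'H\theta\le8\gamma s .$$

Hence $\|\rho-b\theta\|=o(\mu)$. Writing $\bar x_k=E[x_k]=(m_k-\beta\phi_k'(\rho-b\theta))/\sigma_x$, we obtain

$$\sum_kv_k(\bar x_k-m_k/\sigma_x)^2=o(\mu^2),\qquad\sum_kv_k\bar x_k^2\le C\mu^2,\qquad|\bar x_k|\le C\mu.\tag{9}$$

*Step 5: normal approximation.* Let $\xi\sim N(0,R)$ and $\varepsilon\sim N(0,\sigma_e^2R)$ be independent. For fixed $k$ and $l$, the centered vector $(x_k,x_l,e_k,e_l)$ is a sum of independent terms. The $i$th term has length at most $C\tau_i$, where $\tau_i^2=\phi_k(i)^2+\phi_l(i)^2\le2/n$ and $\sum_i\tau_i^2=2$. By Step 2, its covariance differs from the one implied by $\hat\Omega+\eta I$ by at most $C\tau_i^2\mu/\sqrt n$.

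Following Lindeberg, replace the terms one at a time by normal vectors with the implied covariances, and expand to third order. The second and third derivatives of $\psi(\bar x_k+\xi_k)\psi(\bar x_l+\xi_l)\varepsilon_k\varepsilon_l$ are bounded by $C\mu^2$ times a fixed polynomial, and all the intermediate sums have bounded moments. The expectation of this product therefore changes by at most $C\mu^3/\sqrt n$. In the same way, $|E[\psi(x_k)]-\Psi(\bar x_k)|\le C\mu/\sqrt n$.

Since $n\ge(\log K)^5$, the total error in $E[U^2]$ is at most $CA^2\mu^3/\sqrt n=o(A)$. The total error in $E[V]$ is $o(\mu^2)$.

*Step 6: the numerator.* By Step 5,

$$E[U^2]=\sigma_e^2\,E\Big\|\sum_kv_k\psi(\bar x_k+\xi_k)\phi_k\Big\|^2+o(A).$$

By (3) and (9), deleting $\bar x_k$ changes the norm by $O(\mu)=o(\sqrt A)$. Also $E[\psi(\xi_k)\psi(\xi_l)]\le e^{a^2R_{kl}}$.

For any $\epsilon>0$, the gaps $t_l-t_{l-1}$ are below $\epsilon$ outside two end intervals of bounded length. The partition in (2) thus has mesh below $\epsilon$, except for a set of $k$ of bounded total weight $v_k$. It follows that

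$$\sum_{k,l}v_kv_lR_{kl}e^{a^2R_{kl}}=(1+o(1))A\int_0^1e^{a^2r}dr=(1+o(1))\,a^2\kappa A .$$

Hence $E[U^2]\le(1+o(1))\sigma_e^2a^2\kappa A$.

*Step 7: the denominator.* Apply Lemma 1(ii) to $\theta/\sigma_x$ and use (6). With Step 5 and (9), this gives

$$E[V]\ge(1-\eta)a\kappa s/\sigma_x-o(\mu^2).$$

Changing individual $i$ changes $V$ by at most $C\sum_kv_km_k|\phi_k(i)|$. Direct calculation gives $\sum_i|\phi_k(i)\phi_l(i)|\le3R_{kl}$, so by (3) the squares of these changes sum to at most $C\mu^2$. McDiarmid's inequality then gives $E[(V-E[V])^4]\le C\mu^4$.

Given the third subsample, $\hat V-V$ is a centered linear form in independent bounded variables. By (3) and (9),

$$E[(\hat V-V)^4]\le C\,E\Big[\Big(\sum_kv_k\psi(x_k)^2\Big)^2\Big]\le CA^2 .$$

Thus $\hat V\ge(1-2\eta)a\kappa\mu^2/\sigma_x$, except with probability $O(\omega^2)$.

Substituting these bounds in (8) and adding the contributions from Step 2 yields

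$$\limsup\frac{\mathcal R(\mu)}\omega\le\eta+\frac{(1+\eta)^2}{(1-2\eta)^4\,\kappa}.$$

Let $\eta\to0$. *Q.E.D.*

**PROOF OF THEOREM 4:** *Upper bound.* Put $\eta=\omega^{1/3}$. Retain the first split, and then each split whose $t_k$ exceeds the last retained value by more than $\eta$. Let $H_\eta$ be the projection on the retained $\phi_k$. Its trace is at most $CA/\eta$. Its diagonal entries are at most $1/n$, so their squares sum to $o(1)$.

For a discarded split, $(I-H_\eta)\phi_k$ has squared length at most $1-e^{-\eta}\le\eta$. It is supported on the merged group that contains the split. Two discarded splits in the same merged group have $R_{kl}\ge1/2$. By (1), both $\|(I-H_\eta)\theta\|^2$ and $\|(I-H_\eta)\rho\|^2$ are therefore at most $2\eta s$.

Now repeat the proof of Theorem 1 with $H_\eta$ in place of $H$, comparing the quadratic forms with $\rho'\theta$ and $\theta'\theta$. The mean squared error for $\alpha_P$ is at most $C(\eta^2+1/\mu^2+\omega/\eta)\le C\omega^{2/3}$.

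*Lower bound.* Use the blocks and weights from the proof of Theorem 3, with $L$ a fixed large constant. Keep only the blocks at the upper end with $nK^{1/4}\le N_j<N_{j+1}\le nK^{3/4}$. Their number $J$ is of order $A$. Put $q=\mu^2/J$ and $\eta=c_0\omega^{1/3}$, with $c_0$ a small constant.

Let $\zeta_j^u$ be the step of size one at position $u$ in block $j$. Draw $u$ from a fixed twice continuously differentiable density $f$ supported in $[1,L-1]$. We compare two priors:

$$\zeta_j=\zeta_j^u\qquad\text{and}\qquad\zeta_j=\tfrac12(\zeta_j^{u-\eta}+\zeta_j^{u+\eta}).$$

Under both, add to $\sum B_j\zeta_j$ a nonrandom step of size $\sqrt2\mu$ on the lowest group, and take $\Gamma(x)=\min(x,0)$ in (4). All steps are supported on a fraction $O(K^{-1/4})$ of the sample. Hence $s\ge\mu^2$ and

$$\alpha_P=\frac{2\mu^2}{2\mu^2+X}+O(K^{-1/4}),\qquad X=\Big\|\sum_jB_j\zeta_j\Big\|^2 .$$

Up to rounding errors of order $K^{-1/4}$, passing to the second prior multiplies each $\|\zeta_j\|^2$ by $(1+e^{-\eta})/2$. It multiplies inner products between different blocks by $\cosh^2(\eta/2)$. The two means of $X$ are thus of order $\mu^2$ and differ by at least $\eta\mu^2/4$.

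Inner products between blocks decay geometrically. Redrawing one block therefore changes $X$ by at most $C$, and changes it with probability at most $2q$. The Efron–Stein inequality gives $\operatorname{Var}(X)\le C\mu^2$. Since $\eta\mu\to\infty$, the two priors concentrate $\alpha_P$ within $o(\eta)$ of two values at least $c\eta$ apart.

It remains to show that the priors cannot be distinguished. Reveal the labels as in Lemma 2, here with $\alpha=0$. Up to an error $O(K^{-1/8})$, the product (5) equals $e^{G_j}$. For two single steps, $G_j$ equals, to the same accuracy,

$$G(u,u^*)=\frac{e^{-|u-u^*|/2}}{1-1/L}+b_je^{(u+u^*)/2},$$

with $b_j$ bounded. Let $S$ and $S^*$ average a function over the shifts $\pm\eta$ in $u$ and in $u^*$, respectively. The Kullback–Leibler divergence in group $j$ is at most the chi-squared divergence, and hence at most

$$\frac{q^2}{1-q}\Big\{\iint f(u)f(u^*)\big[e^G-e^{SG}-e^{S^*G}+e^{SS^*G}\big]\,du\,du^*+O(K^{-1/8})\Big\}.$$

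Put $\Delta=S-I$ and $\Delta^*=S^*-I$. The functions $G$ and $W=f(u)f(u^*)e^G$ are Lipschitz, with bounded second derivatives off the diagonal. Each of $\Delta G$, $\Delta^*G$, $\Delta\Delta^*G$, and $\Delta W$ is therefore $O(\eta)$ within $2\eta$ of the diagonal and $O(\eta^2)$ elsewhere. Each thus has squared $L^2$ norm $O(\eta^3)$. By Taylor's theorem, the self-adjointness of $\Delta$, and the Cauchy–Schwarz inequality, the integral equals

$$\iint W\,\Delta\Delta^*G+O(\eta^3)=\iint\Delta W\,\Delta^*G+O(\eta^3)=O(\eta^3).$$

The total divergence is at most $C(\mu^4/A)(\eta^3+K^{-1/8})=Cc_0^3+o(1)$. For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/4$. Every estimator then errs by at least $c\eta$, with probability bounded away from zero, under one of the two priors. *Q.E.D.*
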